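# The Exact Speed of Group Learning and Opinion Diffusion in a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $M$ users repeatedly choose among options whose ranking depends on an unknown binary state. Each user collects private observations, sees only the choices of its neighbors, and maximizes its own payoff. The probability of a wrong choice decays exponentially, and the exponent is called the speed of learning. It is known to stay bounded as $M$ grows, but its value has been open even for two myopic users.

We give an explicit number $r^*$ and show that no strategies, even centrally designed ones, make all users learn faster than $r^*$. In a broadcast network, every equilibrium attains $r^*$, for all discount factors and for users of unequal precision. For identical users the speed is the same on every strongly connected network, provided that they are myopic or have unbounded likelihood ratios. In these settings neither selfishness nor sparse observation costs any speed. With Gaussian rewards, $M$ identical users learn exactly $4M/(1+\sqrt M)^2$ times as fast as one.

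## I. Introduction

We study users who face the same options round after round and can watch one another choose. A commuter sees which route a neighbor takes, but not how long the trip lasted. The neighbor's choice reflects experience, and it also reflects the commuter's own earlier choices. How much can be learned this way?

Liu and Liu [1] posed this question for bandit learners in a broadcast network. They distinguished *full information*, where rewards are disclosed, from *partial information*, where only choices are. Their regret bound improves by a factor $M$ in the first case and by a constant in the second. These are upper bounds for particular index rules, so they do not determine what observed choices are worth to a user who draws every valid inference from them.

We answer that question exactly in the Bayesian version of the problem, where the ranking is one of two known candidates. Regret per round then decays exponentially, and we find the exponent $r^*$.

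1. On any network and under any strategies, the group's speed is at most $r^*$ (Theorem III.1).
2. In a broadcast network, every user has speed exactly $r^*$ in every equilibrium (Theorem III.3). Theorem III.4 gives a version with more than two states.
3. For identical users the same holds on every strongly connected network, if they are myopic or their likelihood ratios are unbounded (Corollary IV.3). A directed ring is as fast as a broadcast network.
4. On every strongly connected network and in every equilibrium, two or more identical users learn strictly faster than they would alone (Theorem IV.4).

The closest earlier work gives upper bounds on the speed. Harel, Mossel, Strack and Tamuz [2] treated identical myopic users in a broadcast network. They estimated the probability of a lasting wrong consensus and obtained the Gaussian factor above as an upper bound. Huang, Strack and Tamuz [3] proved a bound free of $M$ for all networks and equilibria, under bounded likelihood ratios. Brandl [4] proved such a bound for arbitrary strategies, and showed that a planner can beat isolated learning in large networks. We know of no earlier matching lower bound for equilibrium play. Eventual agreement and learning are studied in [5]–[7], and for bandits in [8], [9]. Designed algorithms that use recommendations or observed choices appear in [10], [11].

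We borrow the wrong-consensus event and its factorization from [2], the fact that confident users act myopically from [3], and the imitation argument from [3], [5]. Theorem III.1 is a finite-$M$ sharpening in the spirit of [2], [4]. The main new steps are a recursion for the ambiguity of the public history (Appendix D) and the propagation of errors through a network (Appendices E and F).

Section II sets up the model. Sections III and IV treat broadcast and general networks, Section V evaluates the formula, and Section VI lists what remains open. Proofs are in the appendices.

## II. Problem formulation and system model

There are $M$ users and $N$ options. In round $t=1,2,\dots$ user $i$ makes a choice $a^i_t$, a set of $K$ options. A state $\theta\in\{0,1\}$ is drawn once from a common prior with full support, and $\mathbb P_\theta$ denotes probability given $\theta$. Choice $a$ has mean payoff $\mu^i(\theta,a)$ for user $i$. Valuations may differ, but preferences are uniform: in state $\theta$ all users have the same unique best choice $a_\theta$, and $a_0\ne a_1$.

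After choosing $a$, user $i$ receives a private observation with law $P^i_{\theta,a}$, drawn independently of everything else given $\theta$. The laws $P^i_{0,a}$ and $P^i_{1,a}$ are distinct, with finite Kullback–Leibler divergence $D$ in both directions. We allow two kinds of feedback.

**(A) Equally informative choices.** The laws are arbitrary but do not depend on $a$, up to relabeling outcomes. This covers the model of [2] and the two-state model of [3]. It also covers a two-armed Bernoulli bandit whose success probabilities $p_i$ and $1-p_i$ are swapped by the state.

**(B) Gaussian bandit.** Here $N=2$, $K=1$, and the observation is the reward. It is Gaussian with mean $\delta_i m_{\theta,a}$ and variance $\sigma_i^2$, where $\delta_i>0$ is a distortion factor as in [1]. The two options may differ in how informative they are.

Write $P^i_\theta=P^i_{\theta,b}$, where $b$ is any choice in (A) and minimizes $|m_{1,a}-m_{0,a}|$ in (B). Users are *identical* if they have the same observation laws.

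A commonly known directed graph specifies who observes whom, and every user observes itself. In a *broadcast network* everyone observes everyone. The information $\mathcal F^i_t$ of user $i$ in round $t$ consists of an independent private random seed, its own past observations, and the past choices of the users it observes.

User $i$ has a discount factor $\beta_i\in[0,1)$. An *equilibrium* is a Nash equilibrium for expected discounted payoffs. When $\beta_i=0$, we require the user to maximize its current expected payoff in every round, and call it *myopic*.

Put
$$e^i_t=\max_\theta\mathbb P_\theta(a^i_t\ne a_\theta),\qquad e_t=\max_i e^i_t .$$
The expected weak regret of user $i$ in round $t$ is within constant factors of $e^i_t$. Its *speed of learning* is $\lim_t-\frac1t\log e^i_t$, when the limit exists. Define
$$r_\theta=\inf_{Q_1,\dots,Q_M}\max\Big\{\max_i D(Q_i\|P^i_\theta),\ \sum_i D(Q_i\|P^i_{1-\theta})\Big\},\qquad r^*=\min\{r_0,r_1\},\tag{1}$$
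where $Q_i$ ranges over laws on user $i$'s observation space. Pinsker's inequality gives $r^*>0$.

**Lemma II.1.** For $M$ identical users, $r^*$ equals
$$r^*_M=\min_\theta\ \max_{0\le s\le1}\ \frac{-\log\int (dP_\theta)^{1-s}(dP_{1-\theta})^{s}}{1-s+s/M}.\tag{2}$$
For Gaussian observations with state-independent variances and $d_i=D(P^i_0\|P^i_1)$, $r^*$ is the unique positive solution of
$$r=\sum_i\big(\sqrt{d_i}-\sqrt r\big)_+^2.\tag{3}$$

*Proof.* See Appendix B. ∎

Thus $r^*_1$ is the Chernoff information, the speed of an isolated user.

Let $L^i_t$ be the log-likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ on $\mathcal F^i_t$. A strategy profile is *responsive* if, for some $\Gamma\ge1$, each user chooses $a_1$ whenever $L^i_t>\log\Gamma$ and $a_0$ whenever $L^i_t<-\log\Gamma$. It has *slack* $w$ if each user has constants $c_0,c_1$ such that, almost surely for all $t$,
$$\{L^i_t<c_0-w\}\subseteq\{a^i_t=a_0\}\subseteq\{L^i_t\le c_0\},\qquad \{L^i_t>c_1+w\}\subseteq\{a^i_t=a_1\}\subseteq\{L^i_t\ge c_1\}.\tag{4}$$
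A responsive profile has slack $2\log\Gamma$. These are the only properties of equilibria that we use.

**Lemma II.2.** Every equilibrium is responsive. If all users are myopic, it has slack $0$. If there are only two choices, it has slack $2\log\frac1{1-\max_i\beta_i}$.

*Proof.* See Appendix A. ∎

## III. Group learning in a broadcast network

### A. Full information

Suppose that observations are disclosed and feedback is of kind (A). Myopic users then test the state on the pooled sample. By Chernoff's theorem [12], $M$ identical users have speed $Mr^*_1$. This is our benchmark.

### B. Partial information

From now on only choices are visible. A user can reveal a doubt only by leaving the consensus, and doing so is usually an error. This limits all strategies.

**Theorem III.1.** On any network and under any strategy profile,
$$\liminf_{t\to\infty}-\tfrac1t\log e_t\le r^*.$$
If equality holds, the limit exists.

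*Proof.* See Appendix C. ∎

For the converse we introduce events $A^i_{\theta,t}$, read as "after $t$ rounds, user $i$'s own observations leave $\theta$ plausible."

**Lemma III.2.** Let $0<\rho<r^*$. There are events $A^i_{\theta,t}$, determined by user $i$'s own choices and observations in rounds up to $t$, with the following property. On any network, under any profile, and for all $t,t_1,\dots,t_M\ge0$,
$$\mathbb P_\theta\big((A^i_{\theta,t})^c\big)\le e^{-\rho t},\qquad \mathbb P_{1-\theta}\Big(\bigcap_iA^i_{\theta,t_i}\Big)\le e^{-\rho\min_it_i}.\tag{5}$$
If the profile is responsive, then also
$$\mathbb P_\theta\big(a^i_{t_i+1}\ne a_\theta\text{ for all }i\big)\le(1+M\Gamma)\,e^{-\rho\min_it_i}.\tag{6}$$
The same holds for any subgroup of users, with $r^*$ computed for that subgroup.

*Proof.* See Appendix B. ∎

Inequality (6) controls errors made by everyone. The difficulty is to show that errors made by only some users are not exponentially more likely.

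**Theorem III.3.** In a broadcast network, under every responsive profile, every user's speed of learning exists and equals $r^*$. In particular, this holds in every equilibrium.

*Proof.* See Appendix D. ∎

The reason is as follows. If the public history stays inconclusive for one more round, then each user must have an appreciable chance of holding inconclusive evidence. Given the history and the state, users are independent. So they all hold such evidence at once with appreciable probability, and (5) bounds that event.

### C. More than two rankings

**Theorem III.4.** Let $K=1$ and let the state $\theta\in\{1,\dots,N\}$ name the best option. It has mean payoff $1$, and the others have mean payoff $0$. Suppose that users are identical and myopic, the network is broadcast, and each pair of states satisfies the assumptions of (A). Then every user's speed is the minimum of (2) over all pairs of states.

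*Proof.* See Appendix D. ∎

## IV. Group learning in a general network

We return to two states and let the network be any strongly connected directed graph. There is no longer a public history, and one part of the network might stay wrong while another is right.

### A. Exact speed

We use the following condition.

**(W)** The profile has slack $w$. For every $i$ and $\theta$, under $P^i_{\theta,a_\theta}$, the essential supremum of $\log(dP^i_{\theta,a_\theta}/dP^i_{1-\theta,a_\theta})$ exceeds its mean by at least $w$.

Let $d=\min_{i,\theta}D(P^i_\theta\|P^i_{1-\theta})$. The next lemma says that a long wrong streak rarely survives a neighbor's dissent.

**Lemma IV.1.** Let a responsive profile satisfy (W), and let $0<\rho<d$. There are $C,c>0$ such that, whenever $i$ observes $k$ and $1\le n<t$,
$$\mathbb P_\theta\big(a^i_u=a_{1-\theta}\text{ for }t-n\le u\le t,\ \ a^k_{t-1}\ne a_{1-\theta}\big)\le Ce^{-cn}\big(e_{t-1}+e^{-\rho n}e_{t-n}\big).$$

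*Proof.* See Appendix E. ∎

**Theorem IV.2.** On a strongly connected network, every responsive profile satisfying (W) has
$$\liminf_{t\to\infty}-\tfrac1t\log e_t\ge\min\{r^*,d\}.$$
If $r^*\le d$, every user's speed exists and equals $r^*$.

*Proof.* See Appendix F. ∎

**Corollary IV.3.** Consider $M$ identical users on any strongly connected network. Every user has speed $r^*_M$ in every equilibrium in each of these cases:

1. the users are myopic;
2. the log-likelihood ratio of one observation is unbounded above and below, as with Gaussian rewards, and the discount factors are arbitrary;
3. there are two choices, and the discount factors lie below a positive threshold depending only on the observation laws.

*Proof.* Taking $Q_i=P_{1-\theta}$ in (1) gives $r^*\le d$. Lemma II.2 gives (W) in each case. In case 3 we use that a nonconstant random variable has essential supremum strictly above its mean. ∎

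### B. A gain in every equilibrium

Without (W) we still obtain a lower bound.

**Theorem IV.4.** Consider identical users on a strongly connected network in which some user observes $h\ge1$ others. Under every responsive profile,
$$\liminf_{t\to\infty}-\tfrac1t\log e_t\ \ge\ r^*_{1+\lceil h/2\rceil}\ >\ r^*_1 .$$

*Proof.* See Appendix G. ∎

## V. Numerical results

The values below come from (3). They are speeds for identical Gaussian users with equally informative options, relative to an isolated user.

| $M$ | 1 | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Full information | 1 | 2 | 3 | 10 | 100 | $\infty$ |
| Partial information | 1 | 1.37 | 1.61 | 2.31 | 3.31 | 4 |

Formula (3) also shows who contributes in a broadcast network. A user with $d_i\le r^*$ learns at the group's speed and adds nothing to it. For example, a user with divergence $d_1$ has speed $d_1/4$ alone. It keeps exactly that speed when joined by any number of users with $d_i\le d_1/4$.

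## VI. Conclusion

We determined the speed at which a group learns from observed choices. In a broadcast network it equals the best speed that any design can guarantee to all users. For identical users it is independent of the network under the conditions of Corollary IV.3.

Outside broadcast networks, two cases remain where we have only bounds: patient users with bounded likelihood ratios, and groups so unequal that $d<r^*$. More than two states are covered only by Theorem III.4. Our results concern asymptotic exponents with known candidate rankings. They do not give the constant in the logarithmic regret that arises when the means are entirely unknown, as in [1].

## References

[1] Y. Liu and M. Liu, "Group learning and opinion diffusion in a broadcast network," arXiv:1309.3697, 2013.

[2] M. Harel, E. Mossel, P. Strack and O. Tamuz, "Rational groupthink," *Quarterly Journal of Economics* 136, 2021.

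[3] W. Huang, P. Strack and O. Tamuz, "Learning in repeated interactions on networks," *Econometrica* 92, 2024.

[4] F. Brandl, "The social learning barrier," preprint, 2025.

[5] D. Gale and S. Kariv, "Bayesian learning in social networks," *Games and Economic Behavior* 45, 2003.

[6] D. Rosenberg, E. Solan and N. Vieille, "Informational externalities and emergence of consensus," *Games and Economic Behavior* 66, 2009.

[7] E. Mossel, A. Sly and O. Tamuz, "Strategic learning and the topology of social networks," *Econometrica* 83, 2015.

[8] M. Aoyagi, "Mutual observability and the convergence of actions in a multi-person two-armed bandit model," *Journal of Economic Theory* 82, 1998.

[9] S. Brânzei and Y. Peres, "Multiplayer bandit learning, from competition to cooperation," *COLT*, 2021.

[10] A. Sankararaman, A. Ganesh and S. Shakkottai, "Social learning in multi agent multi armed bandits," *Proc. ACM Meas. Anal. Comput. Syst.* 3, 2019.

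[11] E. Mirzaei, S. P. Shariatpanahi, A. Tavakoli, R. Hosseini and M. Nili Ahmadabadi, "Exploiting expertise of non-expert and diverse agents in social bandit learning: a free energy approach," arXiv:2603.11757, 2026.

[12] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics* 23, 1952.

[13] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Transactions on Information Theory* 20, 1974.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philosophical Society* 56, 1960.

## Appendix A. Proof of Lemma II.2, and three basic facts

Let $p=\mathbb P(\theta=1\mid\mathcal F^i_t)$, so that $\log\frac p{1-p}$ and $L^i_t$ differ by a constant. Put
$$\Delta_1=\min_{a\ne a_1}[\mu^i(1,a_1)-\mu^i(1,a)],\qquad \Delta_0=\mu^i(0,a_0)-\mu^i(0,a_1).$$
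A choice other than $a_1$ loses at least $p\Delta_1$ in the current round. Choosing $a_1$ forever has discounted loss $(1-p)\Delta_0/(1-\beta_i)$. In equilibrium, therefore, $a^i_t\ne a_1$ almost surely implies
$$\frac p{1-p}\le\frac{\Delta_0}{(1-\beta_i)\Delta_1}.$$
This and its mirror image give responsiveness.

With two choices, the mirror image says that $a^i_t=a_1$ implies $p/(1-p)\ge(1-\beta_i)\Delta_0/\Delta_1$. This gives the stated slack.

For a myopic user, expected payoffs are affine in $p$. Hence $a_0$ is uniquely optimal below some threshold in $(0,1)$ and is not optimal above it. The same holds for $a_1$ with the directions reversed, so the slack is $0$. ∎

**Swapping states.** Under a responsive profile, the definition of $L^i_t$ gives
$$\mathbb P_\theta(F)\le\Gamma\,\mathbb P_{1-\theta}(F)\qquad\text{for }F\in\mathcal F^i_t,\ F\subseteq\{a^i_t\ne a_\theta\}.\tag{7}$$

**Imitation.** Let $i$ observe $k$. Split $\{a^i_{t+1}\ne a_\theta\}$ according to whether $a^k_t=a_\theta$, and apply (7) to the part where it does. This gives $e^i_{t+1}\le(1+\Gamma)e^k_t$. On a strongly connected network it follows that
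$$e_{t+M}\le(1+\Gamma)^M\min_ke^k_t.\tag{8}$$
So if $-\frac1t\log e_t$ converges, every user's speed equals its limit.

**Product structure.** This fact holds for every profile. Draw in advance an independent observation for every user, round and choice. Fix a history $H$ of all choices in rounds $1,\dots,t$. Let $\omega^i$ consist of user $i$'s seed and the observations attached to its choices in $H$, and let $\nu^i_\theta$ be its product law.

Let $E^i(H)$ be the set of $\omega^i$ for which user $i$, shown the neighbors' choices in $H$, makes its own choices in $H$. By induction on rounds, $H$ occurs exactly when $\omega^i\in E^i(H)$ for all $i$. Hence
$$\mathbb P_\theta(H,\ \omega^i\in G^i\text{ for all }i)=\prod_i\nu^i_\theta\big(E^i(H)\cap G^i\big).\tag{9}$$

The set $E^i(H)$ and the law $\nu^i_\theta$ depend only on the part $v$ of $H$ that $i$ sees. Summing over the rest of $H$ gives
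$$\mathbb P_\theta(v,\ \omega^i\in G)=\gamma_\theta(v)\,\nu^i_\theta\big(E^i(v)\cap G\big)\tag{10}$$
for some numbers $\gamma_\theta(v)$. Let $R^i_t$ be the sum of the log-likelihood ratios, state $1$ against state $0$, of user $i$'s first $t$ observations. Then
$$L^i_{t+1}=R^i_t+\log\frac{\gamma_1(v)}{\gamma_0(v)}.\tag{11}$$

## Appendix B. Proofs of Lemmas II.1 and III.2

We use exponential tilting as in [13]. Fix a user and drop its index. Let $\ell=\log(dP_1/dP_0)$. For $s\in[0,1]$ put
$$\psi(s)=\log\mathbb E_0e^{s\ell},\qquad dQ^{(s)}=e^{s\ell-\psi(s)}dP_0,\qquad x(s)=\psi'(s),$$
$$f(s)=D(Q^{(s)}\|P_0)=sx(s)-\psi(s),\qquad g(s)=D(Q^{(s)}\|P_1)=(s-1)x(s)-\psi(s).$$
Both divergences between $P_0$ and $P_1$ are finite, so these functions are continuous on $[0,1]$. Also $x$ is strictly increasing and $f(0)=g(1)=0$. For any $Q$ with finite divergences,
$$(1-s)D(Q\|P_0)+sD(Q\|P_1)=D(Q\|Q^{(s)})-\psi(s)\ge-\psi(s),\tag{12}$$
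with equality at $Q=Q^{(s)}$.

**Lemma II.1.** Averaging (12) over identical users gives $(1-s+s/M)r_0\ge-\psi(s)$ for every $s$. Equality is attained by $Q_i=Q^{(s)}$ at a solution of $f(s)=Mg(s)$. The same argument applies to $r_1$, which proves (2).

In the Gaussian case $\psi(s)=-d_is(1-s)$, $f(s)=d_is^2$ and $g(s)=d_i(1-s)^2$. By (12), the least value of $D(Q\|P_1)$ subject to $D(Q\|P_0)\le r$ is $(\sqrt{d_i}-\sqrt r)_+^2$. So $r_0$ solves (3), and by symmetry so does $r_1$. ∎

**Lemma III.2.** We construct the events for $\theta=0$; the other state is symmetric.

- If $f_i(1)\le\rho$, put $s_i=1$ and let $A^i_{0,t}$ be the sure event.
- Otherwise choose $s_i$ with $f_i(s_i)=\rho$, and put $A^i_{0,t}=\{R^i_t\le t\,x_i(s_i)\}$.

Since $\max_if_i(s_i)\le\rho<r_0$, definition (1) forces $\sum_ig_i(s_i)\ge r_0>\rho$.

Whatever user $i$ chooses, the log-likelihood ratio $\ell$ of its next observation satisfies, conditionally on the past,
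$$\mathbb E_0e^{s\ell}=\mathbb E_1e^{(s-1)\ell}\le e^{\psi_i(s)}.$$
This is an equality in (A). In (B) it holds because $b$ is the less informative option. Observations within a round are conditionally independent, so
$$\mathbb E_0e^{s_iR^i_t-t\psi_i(s_i)}\le1,\qquad \mathbb E_1\prod_ie^{(s_i-1)R^i_{t_i}-t_i\psi_i(s_i)}\le1 .$$
Markov's inequality bounds the probabilities in (5) by $e^{-\rho t}$ and $\exp(-\sum_it_ig_i(s_i))$, respectively. This proves (5).

On the event in (6), either all the events $A^i_{1-\theta,t_i}$ occur, or some user $i$ errs in round $t_i+1$ while $A^i_{1-\theta,t_i}$ fails. The first possibility is bounded by (5). For each $i$, the second has probability at most $\Gamma e^{-\rho t_i}$, by (7) and (5).

Restricting every sum and product to a subgroup proves the last claim. ∎

## Appendix C. Proof of Theorem III.1

It suffices to show that $\liminf-\frac1t\log e_t\ge r^*$ implies $\limsup-\frac1t\log e_t\le r^*$. Assume the former.

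Label the states so that $r^*=r_0$ and $P^i_{\theta,a_0}=P^i_\theta$. In (B) this is possible because $r_0=r_1$ and $b\in\{a_0,a_1\}$.

Fix $\eta\in(0,1)$. Take laws whose value in (1) is at most $(1+\eta)r^*$, and mix each with $P^i_0$, giving $P^i_0$ weight $\eta$. By convexity, the resulting laws $Q_i$ satisfy
$$\max_iD(Q_i\|P^i_0)\le(1-\eta^2)r^*,\qquad \sum_iD(Q_i\|P^i_1)\le r^*+\eta\sum_iD(P^i_0\|P^i_1).\tag{13}$$
Fix $\rho$ strictly between $(1-\eta^2)r^*$ and $r^*$. Our assumption gives $\sum_te^{\rho t}e_t<\infty$.

**A consensus history.** By the Borel–Cantelli lemma, $\mathbb P_0$-almost surely everyone eventually chooses $a_0$ forever. There are countably many such infinite histories, so one of them, $H$, has probability $\kappa>0$. Suppose that it contains only $a_0$ after round $t_0$.

Let $H_t$ be its first $t$ rounds. Put $E^i_t=E^i(H_t)$ and $E^i_\infty=\bigcap_tE^i_t$, viewed as sets of infinite private sequences. The set $E^i_t$ depends only on the seed and on observations before round $t$. By (9), $\prod_i\nu^i_0(E^i_t)\ge\kappa$. For $t>t_0$, (9) also gives
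$$\kappa\,\nu^i_0(E^i_{t-1}\setminus E^i_t)\le\mathbb P_0(H_{t-1},\ a^i_t\ne a_0)\le e_t.\tag{14}$$

**The consensus survives observations from $Q_i$.** For $m\ge t_0$, let $q^i$ be obtained from $\nu^i_0$ by drawing all observations after round $m$ from $Q_i$. Let $Z_n$ be the sum of $\log(dQ_i/dP^i_0)$ over the first $n$ of these observations. By (13) and the strong law, there is a constant $A\ge0$, independent of $m$, such that
$$q^i(Z_n\le A+\rho n\text{ for all }n)\ge1-\kappa/3 .$$
Changing measure in (14) gives
$$q^i(E^i_m\setminus E^i_\infty)\le\frac\kappa3+\frac1\kappa\sum_{t>m}e^{A+\rho t}e_t .$$
Fix $m$ so large that this is at most $2\kappa/3$ for all $i$. Since $q^i(E^i_m)=\nu^i_0(E^i_m)\ge\kappa$, we get $q^i(E^i_\infty)\ge\kappa/3$.

**Its probability in the other state.** Consider the log-density of $q^i$ with respect to $\nu^i_1$ on the first $t$ rounds. Divided by $t$, it converges $q^i$-almost surely to $D(Q_i\|P^i_1)$. So for all large $t$,
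$$\nu^i_1(E^i_t)\ge\tfrac\kappa4\,e^{-t(D(Q_i\|P^i_1)+\eta)}.$$
For $t>t_0$ we have $e_t\ge\mathbb P_1(H_t)=\prod_i\nu^i_1(E^i_t)$. Apply (13) and let $\eta\to0$. ∎

## Appendix D. Proofs of Theorems III.3 and III.4

**Theorem III.3.** Fix $0<\rho<r^*$. Measure the ambiguity of the public history by
$$B_t=\sum_H\min\{\mathbb P_0(H),\mathbb P_1(H)\},$$
where $H$ ranges over histories of $t$ rounds, and $B_0=1$. Every user knows $H$ in round $t+1$. By (7),
$$\mathbb P_\theta(H,\ a^i_{t+1}\ne a_\theta)\le\min\{\mathbb P_\theta(H),\ \Gamma\mathbb P_{1-\theta}(H)\}.$$
Hence $e_{t+1}\le\Gamma B_t$.

Let $B(H)$ be the contribution to $B_{t+1}$ of the one-round extensions of $H$. Suppose that $\mathbb P_1(H)\le\mathbb P_0(H)$, and write $A^i=A^i_{0,t}$. For every user $i$,
$$B(H)\le\mathbb P_1(H,\ a^i_{t+1}\ne a_1)+\mathbb P_0(H,\ a^i_{t+1}=a_1).$$
Apply (7) to the first term on $(A^i)^c$ and to the second term on $A^i$. This gives
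$$B(H)\le\Gamma\big[\mathbb P_1(H,A^i)+\mathbb P_0(H,(A^i)^c)\big].\tag{15}$$

By (9), the events $A^i$ are independent given $H$ and the state. A minimum is at most a geometric mean, so
$$\min_i\mathbb P_1(H,A^i)\le\mathbb P_1(H)^{1-1/M}\ \mathbb P_1\Big(H,\bigcap_iA^i\Big)^{1/M}.\tag{16}$$

Use the minimizing $i$ in (15), and sum over all $H$ with $\mathbb P_1(H)\le\mathbb P_0(H)$. For these histories $\sum_H\mathbb P_1(H)\le B_t$. Hölder's inequality and (5) bound the sum by
$$\Gamma\big(B_t^{1-1/M}e^{-\rho t/M}+Me^{-\rho t}\big).$$
The remaining histories are symmetric. Therefore $y_t=e^{\rho t}B_t$ satisfies
$$y_{t+1}\le2\Gamma e^\rho\big(y_t^{1-1/M}+M\big).\tag{17}$$
By induction, $y_t\le(2\Gamma e^\rho(M+1))^M$ for all $t$.

Thus $e_t=O(e^{-\rho t})$ for every $\rho<r^*$. Theorem III.1 and (8) complete the proof. ∎

**Theorem III.4.** A myopic user picks a posterior mode. So, with $\Gamma$ the largest ratio of prior probabilities,
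$$\mathbb P_{\theta'}(F)\le\Gamma\mathbb P_\theta(F)\qquad\text{for all }\theta'\text{ and }F\in\mathcal F^i_t,\ F\subseteq\{a^i_t=\theta\}.\tag{18}$$

Fix $\rho>0$ below the claimed speed, and fix $t$. Let $A^i_\theta$ be the intersection, over $\theta'\ne\theta$, of the events $A^i_{\theta,t}$ of Lemma III.2 for the pair $\{\theta,\theta'\}$. For identical users, the proof of that lemma gives $g_i(s_i)\ge\rho/M$. Hence
$$\mathbb P_\theta((A^i_\theta)^c)\le Ne^{-\rho t},\qquad \mathbb P_{\theta'}(A^i_\theta)\le e^{-\rho t/M}\quad(\theta'\ne\theta).$$
Put $U^i_\theta=\bigcup_{\theta'\ne\theta}A^i_{\theta'}$. Independence gives $\mathbb P_\theta(\bigcap_iU^i_\theta)\le N^Me^{-\rho t}$. Also put $Z(H)=\sum_{i,\theta}\mathbb P_\theta(H,(A^i_\theta)^c)$, so that $\sum_HZ(H)\le MN^2e^{-\rho t}$.

Let $H'$ be a one-round extension of $H$, and let $\theta\ne\theta'$. We claim that, for every $i$,
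$$\min\{\mathbb P_\theta(H'),\mathbb P_{\theta'}(H')\}\le\Gamma\big[\mathbb P_\theta(H,U^i_\theta)+Z(H)\big].\tag{19}$$
Let $j$ be user $i$'s last choice in $H'$, and let $F=\{H,\ a^i_{t+1}=j\}$, which contains $H'$.

- If $j\ne\theta$, then (18) gives $\mathbb P_\theta(F)\le\mathbb P_\theta(H,A^i_j)+\Gamma\mathbb P_j(H,(A^i_j)^c)$.
- If $j=\theta$, then (18) gives $\mathbb P_{\theta'}(F)\le\Gamma\mathbb P_\theta(H,A^i_{\theta'})+\mathbb P_{\theta'}(H,(A^i_{\theta'})^c)$.

Both cases imply (19).

Now let $B_t$ be the sum of $\min\{\mathbb P_\theta(H),\mathbb P_{\theta'}(H)\}$ over histories and unordered pairs of states. Order each pair so that $\mathbb P_\theta(H)\le\mathbb P_{\theta'}(H)$. Apply (19), then (16) with $\mathbb P_\theta$ and $U^i_\theta$, and then Hölder's inequality. Each $H$ has $N^M$ extensions, so we obtain (17) with larger constants. Thus $B_t=O(e^{-\rho t})$.

By (18), $e_{t+1}\le\Gamma B_t$, and (8) holds with $N\Gamma$ in place of $\Gamma$. Appendix C, applied to the minimizing pair of states, gives the matching bound. ∎

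## Appendix E. Proof of Lemma IV.1

By symmetry take $\theta=1$, and let $F\in\mathcal F^i_t$ be the event in the lemma. Let $\ell_1,\dots,\ell_n$ be the log-likelihood ratios of user $i$'s pre-drawn observations for choice $a_0$ in rounds $t-n,\dots,t-1$. Put $Y_j=\ell_1+\dots+\ell_j$. On $F$, these are the observations that the user receives.

Use the notation of Appendix B for the pair $P^i_{0,a_0},P^i_{1,a_0}$. Since $g(0)\ge d>\rho$, there is $s\in(0,1)$ with $g(s)>\rho$. Put $x=x(s)$, and fix $y$ with $\mathbb E_0\ell_1<y<x$. By (W),
$$\kappa:=\mathbb P_0(\ell_1<y-w)>0 .$$
Since $\psi'(0)<y$, there is $\lambda>0$ with $\mathbb E_0e^{\lambda(\ell_1-y)}\le1$.

**The part $Y_n\le xn$.** The $\ell_j$ are independent of the choice in round $t-n$, which is an error on $F$. Chernoff's bound gives
$$\mathbb P_1(F,\ Y_n\le xn)\le e^{-ng(s)}e_{t-n}.\tag{20}$$

**The part $Y_n>xn$.** We claim that
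$$\mathbb P_0(F,\ Y_n>xn)\le\frac n\kappa\,e^{-\lambda(x-y)n}\,\mathbb P_0(F).\tag{21}$$

Fix the record $v$ of choices that $i$ sees through round $t-1$, together with its seed and its observations before round $t-n$. Take these compatible with $F$ and with $\gamma_0(v)>0$. Let $\mathcal D$ be the set of values of the next $n$ observations for which $i$, shown $v$, chooses $a_0$ in rounds $t-n+1,\dots,t$.

Write $\Pr$ for the law of $n$ independent draws from $P^i_{0,a_0}$. By (10), it suffices to prove (21) with $\Pr$ and $\mathcal D$ in place of $\mathbb P_0$ and $F$, and then integrate. By (11), as long as $i$ keeps choosing $a_0$, its log-likelihood ratio after $j$ of these observations is $Y_j+z_j$, for constants $z_j$.

If $Y_n>xn$, there is a first index $u$ with $\ell_u>y$. Fix $u$. Fix also values $\xi$ of the first $u-1$ observations, with all ratios at most $y$, along which $i$ keeps choosing $a_0$. Define
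$$\mathcal D_\xi=\{Y_{u-1}+y+\ell_{u+1}+\dots+\ell_j+z_j\le c_0\ \text{ for }j=u,\dots,n\}.$$
This event is decreasing in the remaining $\ell_j$ and does not involve $\ell_u$. Given $\xi$, condition (4) yields, up to null sets,
$$\mathcal D\cap\{\ell_u>y\}\subseteq\mathcal D_\xi,\qquad \mathcal D_\xi\cap\{\ell_u<y-w\}\subseteq\mathcal D .$$
The second inclusion gives $\kappa\Pr(\mathcal D_\xi)\le\Pr(\mathcal D\mid\xi)$.

Given $\xi$, the inequality $Y_n>xn$ implies
$$\sum_{j=u}^n(\ell_j-y)>(x-y)n .$$
This event is increasing, and its probability is at most $e^{-\lambda(x-y)n}$. Harris's inequality [14] states that an increasing and a decreasing event of independent real random variables are negatively correlated. Hence
$$\Pr(\mathcal D,\ \ell_u>y,\ Y_n>xn\mid\xi)\le e^{-\lambda(x-y)n}\Pr(\mathcal D_\xi)\le\kappa^{-1}e^{-\lambda(x-y)n}\Pr(\mathcal D\mid\xi).$$
Integrating over $\xi$ and summing over $u$ proves (21).

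On $F$ we have $a^i_t\ne a_1$, so (7) gives $\mathbb P_1(F,Y_n>xn)\le\Gamma\mathbb P_0(F,Y_n>xn)$. On $F$ we also have $a^k_{t-1}\ne a_0$, so $\mathbb P_0(F)\le e_{t-1}$. Together with (20) and (21), this proves the bound for any positive $c<\min\{\lambda(x-y),\,g(s)-\rho\}$. There are finitely many users and states, so the constants can be chosen uniformly. ∎

## Appendix F. Proof of Theorem IV.2

Fix $0<\rho<\min\{r^*,d\}$. We show that $e^{\rho t}e_t$ is bounded. This proves the first claim, and the second then follows from Theorem III.1 and (8).

Suppose that it is unbounded. Let $\mathcal T$ be the infinite set of times $T$ at which it attains its running maximum. Along $\mathcal T$,
$$e_{T-s}\le e^{\rho s}e_T\quad(0\le s<T),\qquad e^{-\rho T}=o(e_T).\tag{22}$$
For an event $E$ that depends on $T$, define
$$m_\theta(E)=\limsup_{T\in\mathcal T,\ T\to\infty}\frac{\mathbb P_\theta(E)}{e_T}.$$
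This set function is monotone and finitely subadditive. For fixed $s,n\ge0$, consider a single error, a recent error, and a wrong streak:
$$W^i_\theta(s)=\{a^i_{T-s}\ne a_\theta\},\qquad V^i_\theta(n)=\bigcup_{s=0}^nW^i_\theta(s),$$
$$S^i_\theta(s,n)=\{a^i_u=a_{1-\theta}\text{ for }T-s-n\le u\le T-s\}.$$
By (6) and (22), $m_\theta(\bigcap_kW^k_\theta(s_k))=0$ for all fixed $s_1,\dots,s_M$. Taking a finite union gives
$$m_\theta\Big(\bigcap_kV^k_\theta(n)\Big)=0\qquad\text{for every }n.\tag{23}$$

**Step 1: long wrong streaks are negligible.** Suppose that a chain of $j\ge1$ observation links leads from $i$ to $k$. We claim that, for fixed $s$ and $n'$,
$$\lim_{n\to\infty}m_\theta\big(S^i_\theta(s,n)\setminus S^k_\theta(s+j,n')\big)=0.\tag{24}$$

For $j=1$, the event requires $a^k_{T-s-u-1}\ne a_{1-\theta}$ for some $0\le u\le n'$. Apply Lemma IV.1 with $t=T-s-u$ and streak parameter $n-u$. By (22), the quantity in (24) is at most
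$$\sum_{u=0}^{n'}2Ce^{-c(n-u)}e^{\rho(s+u+1)},$$
which tends to $0$.

For $j>1$, let $l$ be the user preceding $k$ in the chain. The event is contained in
$$\big(S^i_\theta(s,n)\setminus S^l_\theta(s+j-1,n'')\big)\ \cup\ \big(S^l_\theta(s+j-1,n'')\setminus S^k_\theta(s+j,n')\big).$$
Let $n\to\infty$ and then $n''\to\infty$. This proves (24) by induction.

Now take $n'=0$ and, for each user $k$, a chain of length at most $M$. Then $S^k_\theta(s+j,0)\subseteq V^k_\theta(s+M)$. So (23) and (24) give
$$\lim_{n\to\infty}m_\theta\big(S^i_\theta(s,n)\big)=0\qquad\text{for all }i,\theta,s.\tag{25}$$

**Step 2: an error comes with recent errors by everyone.** We claim that, for all $i,k,s$,
$$\lim_{n\to\infty}m_\theta\big(W^i_\theta(s)\setminus V^k_\theta(n)\big)=0.\tag{26}$$

First let $i$ observe $k$, and let $n>s$. The event is contained in
$$\{a^i_{T-s}\ne a_\theta,\ \ a^k_u=a_\theta\text{ for }T-n\le u\le T-s-1\},$$
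which belongs to $\mathcal F^i_{T-s}$. In the other state, user $k$'s choices form a wrong streak. By (7), the quantity in (26) is at most
$$\Gamma\,m_{1-\theta}\big(S^k_{1-\theta}(s+1,n-s-1)\big),$$
and this tends to $0$ by (25).

For a longer chain whose last link goes from $l$ to $k$, use
$$W^i_\theta(s)\setminus V^k_\theta(n)\subseteq\big(W^i_\theta(s)\setminus V^l_\theta(n')\big)\cup\bigcup_{u=0}^{n'}\big(W^l_\theta(u)\setminus V^k_\theta(n)\big).$$
Let $n\to\infty$ and then $n'\to\infty$. This proves (26) by induction.

**Step 3: contradiction.** By (23) and (26), $m_\theta(W^i_\theta(0))=0$ for all $i$ and $\theta$. But $\max_{i,\theta}\mathbb P_\theta(W^i_\theta(0))=e_T$ for every $T$, so one of these finitely many numbers equals $1$. ∎

## Appendix G. Proof of Theorem IV.4

Let user $i$ observe $h$ others. Put $m=1+\lceil h/2\rceil$ and fix $0<\rho<r^*_m$. In round $t$, some set $J$ of $\lceil h/2\rceil$ observed users either all avoid $a_\theta$ or all choose it. For each possible $J$, apply Lemma III.2 to the subgroup $J\cup\{i\}$.

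By (6), the probability that $J$ avoids $a_\theta$ and $a^i_{t+1}\ne a_\theta$ is $O(e^{-\rho t})$.

Now let $F\in\mathcal F^i_{t+1}$ be the event that all of $J$ choose $a_\theta$ and $a^i_{t+1}\ne a_\theta$. By (5) and (7),
$$\mathbb P_\theta(F)\le e^{-\rho t}+\Gamma\,\mathbb P_{1-\theta}(F\cap A^i_{\theta,t}).$$
In state $1-\theta$, every user in $J$ errs on $F$. Applying (7) to each of them gives
$$\mathbb P_{1-\theta}(F\cap A^i_{\theta,t})\le\mathbb P_{1-\theta}\Big(A^i_{\theta,t}\cap\bigcap_{k\in J}A^k_{\theta,t-1}\Big)+\Gamma\sum_{k\in J}\mathbb P_\theta\big((A^k_{\theta,t-1})^c\big),$$
which is $O(e^{-\rho t})$ by (5). Summing over $J$ gives $e^i_{t+1}=O(e^{-\rho t})$, and (8) extends this to all users.

Finally, the numerator in (2) attains its positive maximum $r^*_1$ at some $s\in(0,1)$. For $m\ge2$ the denominator $1-s+s/m$ is below $1$ there, so $r^*_m>r^*_1$. ∎
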